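# A short proof that Transposition is asymptotically optimal for list update with Zipfian accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic list update, requests to a list of $n$ records are drawn i.i.d. from an unknown distribution, and each request costs the current position of its record. The Transposition rule moves the requested record one step forward. Indyk, Quaye, Rubinfeld and Silwal proved that its stationary cost is $(1+o(1))\mathrm{OPT}$ for Zipfian distributions with exponent $0<\alpha\le 2$. Coester later proved the bound $\mathrm{OPT}+1$ for every distribution, using a combinatorial injection on tuples of words.

We give a short, self-contained proof of the first theorem. Its main step swaps the contents of two fixed *positions* and applies the inequality $(1-x)x^{d-1}\le 1/d$. With one additional swap, the same calculation telescopes and also gives Coester's bound.

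**Keywords:** list update, transposition rule, self-organizing lists, online algorithms

## 1. Introduction

The list update problem asks how to keep $n$ records in a list so that sequential search is cheap. A request for the record in position $k$ costs $k$, and the record may then be moved forward for free. We consider the stochastic version, which goes back to McCabe (1965). Here the requests are independent samples from a distribution $p$ that is hidden from the algorithm, and the benchmark OPT is the cost of the list sorted by decreasing probability.

The Transposition rule exchanges the requested record with its predecessor, if there is one. Rivest (1976) showed that its long-run cost never exceeds that of Move-to-Front, and conjectured that it is the best self-organizing rule. Exact optimality is false (Anderson et al., 1982), but Indyk et al. (2025) established asymptotic optimality for Zipf($\alpha$), the distribution with $p_i\propto i^{-\alpha}$.

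**Theorem 1.1 (Indyk et al., 2025)** *For $0<\alpha\le2$ and requests drawn from Zipf($\alpha$), Transposition has competitive ratio $1+o(1)$ as $n\to\infty$.*

Our contribution is a simpler proof of this theorem, given in full in Section 3. It relies on no earlier result about list update, and the only property of Zipf($\alpha$) it needs is that OPT tends to infinity.

The simplest previous proof that we know of deduces Theorem 1.1 from the following stronger statement.

**Theorem 1.2 (Coester, 2026)** *For every access distribution, the stationary cost of Transposition is at most $\mathrm{OPT}+1$.*

We do not use Theorem 1.2. However, our argument proves it with one extra step, which we give in Appendix A.

## 2. Preliminaries and Cost Model

The records have access probabilities $p_1\ge\dots\ge p_n>0$. (Records of probability zero end up behind all the others and can be discarded.) A list is a permutation $\pi$ of $[n]$, with record $i$ in position $\pi(i)$. We describe a list by its *weights*
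$$w_k=w_k(\pi):=p_{\pi^{-1}(k)},$$
so that $w_k$ is the probability that the next request is for position $k$. We write $y_+=\max(y,0)$ and $H_m=\sum_{k=1}^m 1/k$.

**Cost Model.** The expected cost of one request in the list $\pi$, and in the sorted list, are
$$\mathrm{Cost}(\pi)=\sum_{k=1}^n k\,w_k,\qquad \mathrm{OPT}=\sum_{i=1}^n i\,p_i .$$
Transposition defines a Markov chain on lists. Every adjacent swap has positive probability, so the chain is irreducible and has a unique stationary distribution $Q$. All expectations below are over $\pi\sim Q$. As in Indyk et al. (2025), the cost of Transposition is
$$C:=\mathbb E[\mathrm{Cost}(\pi)],$$
and its competitive ratio is $C/\mathrm{OPT}$.

**Other related works.** We know of three earlier routes to Theorem 1.1.

- Indyk et al. (2025) bound the probability that two given records are out of order, using a three-case charging map that is then iterated. They sum the resulting bounds over three ranges of pairs.
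- Coester (2026) charges each inversion to its less likely record and shows that record $j$ is charged at most $p_j$. He expands this inequality as a polynomial in the gaps $p_i-p_{i+1}$, and proves each coefficient nonnegative by an injection between sets of word tuples.
- Mizgerd (2026) proves that the cost is $\mathrm{OPT}+O(1)$ already after polynomially many requests. His proof uses adaptive thresholds, comparison with biased exclusion processes, and entropy decay. Our argument concerns only the stationary cost.

Earlier, Gamarnik and Momčilović (2005) used an exclusion process to study the tail of the search cost.

Several of our ingredients come from this literature. The formula for $Q$ in Lemma 1 is due to Rivest (1976) and Hendricks (1976). Rivest also compared lists that differ by a swap of two distant records, and Indyk et al. exploited the way this comparison improves with distance. Lemma 2 is the inversion decomposition of Coester (2026), and we follow him in charging the less likely record. To our knowledge, what is new is the estimate for a pair of positions (Lemma 4) and its telescoping refinement (Lemma 5).

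## 3. Theoretical Analysis

This section proves Theorem 1.1. We explain the idea, verify three routine facts, and then give the main estimate.

### 3.1. Proof Overview and Intuition

Take two records with probabilities $u>v$ that sit $d$ places apart, and let $x=v/u$. Having them in the wrong order costs an extra $u-v$. Under $Q$, the wrong order is $x^d$ times as likely as the right one.

If $x$ is close to $1$, the mistake is likely but cheap. If $x$ is small, it is expensive but unlikely. Instead of separating these regimes, we multiply the two quantities:
$$(u-v)\,x^d=v\,(1-x)\,x^{d-1}\le \frac vd .$$
The bound does not involve $u$, so the shape of $p$ no longer matters. It does involve $d$, and the distance between two given records is a complicated random variable. We therefore sum over pairs of *positions*, for which $d$ is fixed. What remains is a harmonic sum.

### 3.2. Setup of the Proof

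For positions $a<b$, let $\pi^{ab}$ be the list obtained from $\pi$ by swapping the records in those positions. The first lemma says how this changes the stationary probability.

**Lemma 1** *For every list $\pi$, with weights $w_1,\dots,w_n$, and all $a<b$,*
$$Q(\pi^{ab})=\left(\frac{w_b}{w_a}\right)^{b-a}Q(\pi).\tag{1}$$

**Proof** The distribution $Q'(\pi)\propto\prod_k w_k^{-k}$ satisfies (1), so it suffices to show that $Q'$ is stationary. The chain moves only by adjacent swaps. It goes from $\pi$ to $\pi^{k,k+1}$ with probability $w_{k+1}$, and back with probability $w_k$. By (1) for $Q'$, we have $Q'(\pi)\,w_{k+1}=Q'(\pi^{k,k+1})\,w_k$, which is detailed balance. ∎

Next we write the excess cost as a sum over pairs of positions.

**Lemma 2** *For every list $\pi$, we have $\mathrm{Cost}(\pi)-\mathrm{OPT}=\sum_{a<b}(w_b-w_a)_+$.*

**Proof** The weights sum to $1$, so $\mathrm{Cost}(\pi)=1+\sum_{a<b}w_b$. The quantity $1+\sum_{a<b}\min(w_a,w_b)$ is the same for every list, and for the sorted list it equals OPT. Subtracting gives the claim. ∎

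The third lemma is our only use of the Zipfian assumption.

**Lemma 3** *For Zipf($\alpha$) with $0<\alpha\le 2$, we have $\mathrm{OPT}\ge H_n/2$.*

**Proof** Let $S_\gamma=\sum_{i=1}^n i^{-\gamma}$. Pairing the terms $(i,j)$ and $(j,i)$ gives
$$S_{\alpha-1}S_2-S_\alpha S_1=\sum_{i,j}\frac{i-j}{i^\alpha j^2}=\sum_{i<j}\frac{(j-i)(j^{2-\alpha}-i^{2-\alpha})}{i^2j^2}\ge0 .$$
Hence $\mathrm{OPT}=S_{\alpha-1}/S_\alpha\ge S_1/S_2\ge H_n/2$. ∎

### 3.3. Main Analysis

We now carry out the calculation of Section 3.1. It holds for every access distribution.

**Lemma 4** *Fix positions $a<b$. Let $d=b-a$, and let $x$ be the random variable $\min(1,w_b/w_a)$. Then*
$$\mathbb E\big[(w_b-w_a)_+\big]=\mathbb E\big[w_b\,(1-x)\,x^{d-1}\big]\le\frac{\mathbb E[w_b]}{d}.\tag{2}$$

**Proof** The map $\pi\mapsto\pi^{ab}$ is a bijection on lists that exchanges $w_a$ and $w_b$. Reindexing the sum by this map and applying (1),
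$$\sum_\pi Q(\pi)\,(w_b-w_a)_+=\sum_\pi Q(\pi^{ab})\,(w_a-w_b)_+=\sum_\pi Q(\pi)\left(\frac{w_b}{w_a}\right)^{d}(w_a-w_b)_+,$$
where the weights are always those of $\pi$. If $w_a>w_b$, the last summand equals $Q(\pi)\,w_b(1-x)x^{d-1}$. Otherwise both expressions are zero. This proves the equality in (2). The inequality holds because, for $0<x\le1$,
$$d\,x^{d-1}(1-x)\le(1+x+\dots+x^{d-1})(1-x)=1-x^d\le 1. \qquad ∎$$

**Putting everything together.** It remains to sum (2) over all pairs of positions.

**Proof of Theorem 1.1** By Lemmas 2 and 4,
$$C-\mathrm{OPT}\le\sum_{b=1}^n\mathbb E[w_b]\sum_{a=1}^{b-1}\frac1{b-a}\le\sum_{b=1}^n\mathbb E[w_b]\,(1+\ln b)\le 1+\ln C .$$
The last step is Jensen's inequality: the numbers $\mathbb E[w_b]$ form a probability distribution on $[n]$ with mean $C$. Dividing by $C$,
$$1-\frac{1+\ln C}{C}\le\frac{\mathrm{OPT}}{C}\le1 .$$
By Lemma 3, $C\ge\mathrm{OPT}\ge H_n/2\to\infty$. Therefore $C/\mathrm{OPT}\to1$, uniformly over $0<\alpha\le2$. ∎

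The logarithm arises because we bound each term $(1-x)x^{d-1}$ separately. If $x$ were the same at every distance $d$, these terms would form a geometric series with sum at most $1$. Coester (2026) motivates his bound by a related special case, in which all records but one are equally likely. Appendix A shows that in expectation the variation in $x$ can only help.

## Appendix A. Proving the Additive Bound

This appendix proves Theorem 1.2 and is not needed for Theorem 1.1. Fix a position $b$. For $1\le a\le b$, define
$$x_a=\min(1,w_b/w_a),\qquad t_a=\mathbb E\big[w_b\,x_a^{\,b-a}\big].$$
Position $a$ tends to hold a larger weight than position $a+1$, so $x_a$ tends to be smaller than $x_{a+1}$. This lets us replace the bound in (2) by one that telescopes.

**Lemma 5** *For $1\le a<b$, we have $\mathbb E[(w_b-w_a)_+]\le t_{a+1}-t_a$.*

**Proof** Let $m=b-a-1$. The equality in (2) reads $\mathbb E[(w_b-w_a)_+]=\mathbb E[w_bx_a^m]-t_a$. Since $t_{a+1}=\mathbb E[w_bx_{a+1}^m]$, it suffices to show that
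$$g:=w_b\,(x_{a+1}^m-x_a^m)$$
has nonnegative expectation. If $m=0$, then $g=0$. Otherwise $a+1<b$, so swapping positions $a$ and $a+1$ leaves $w_b$ unchanged and negates $g$.

This swap divides the lists into pairs $\{\pi,\pi'\}$. Name each pair so that $w_a\ge w_{a+1}$ in $\pi$. Then $g(\pi)\ge0$, and $Q(\pi)\ge Q(\pi')$ by (1). The pair therefore contributes $(Q(\pi)-Q(\pi'))\,g(\pi)\ge0$ to $\mathbb E[g]$. ∎

**Proof of Theorem 1.2** Summing Lemma 5 over $a$ gives
$$\sum_{a=1}^{b-1}\mathbb E\big[(w_b-w_a)_+\big]\le t_b-t_1\le t_b=\mathbb E[w_b].$$
Summing over $b$ and applying Lemma 2, we obtain $C-\mathrm{OPT}\le\sum_b\mathbb E[w_b]=1$. ∎
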